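\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{pf}{\par\noindent\textit{Proof:} }{\hfill$\square$\par}

\title{A Short Stability Proof for Certificate Repair under Rate-Limited Asynchronous Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stability theorem of Mariano and Frasca for asynchronous updates of a distributed linear controller. The setting requires a uniformly positive stage cost, an inherited quadratic certificate with a strict margin, changes confined to declared ranges, and a reservation protocol with durable locks and atomic transitions. The theorem states that every configuration reached is certified, and that the state converges exponentially if installation credits refill more slowly than the certified decay rate. We keep all hypotheses and constants. A single past admission test on each shared resource replaces the induction over concurrent executions. Multiplying the storage by the exponential of the unspent credit removes its upward jumps, so they need not be summed. Under the same rate condition, this weighted storage also bounds the total cost when the admitted collection keeps evolving. A two-user example shows that the rate condition cannot be omitted.
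\end{abstract}

\section{Introduction}

A recommender acting on a social network can be designed as a distributed linear controller, with a quadratic storage function that certifies stability and cost~\cite{MFstructured}. When conditions change, the operators in charge of different groups of users revise their parts of the controller, each on its own schedule. Mariano and Frasca~\cite{MF} keep the network certified during these revisions by adding local corrections to the storage. An operator reserves dissipation margin before using a correction, and it pays for installing the correction from a credit that refills at a bounded rate. Their main result~\cite[Thm.~2]{MF} certifies every configuration that this protocol reaches and gives an exponential bound on the state.

Apart from a matrix computation, a proof of this result faces two difficulties. First, the margin is tested locally by operators working concurrently, whereas the certificate needs a global inequality at every instant. Second, the storage jumps upward at installations, so it is not itself a Lyapunov function.

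The original proof, the only one we know, meets both difficulties by following the execution event by event. For the first, it uses an induction over transitions~\cite[Prop.~1]{MF}. The induction treats each rule and the unfinished transactions, and it needs concurrent transactions to serialize or commute, as in the theory of two-phase locking~\cite{Eswaran}. For the second, it bounds the spending of each operator over a time window and adds up the jumps of the logarithm of the storage, following the average dwell-time method~\cite{HM}.

We replace each of these arguments by one observation. For the margin, fix an instant and a resource. Among the updates currently admitted, the last one to charge that resource \emph{has already tested the inequality we need}. No induction or serial ordering of the execution is required. For the jumps, let $V$ be the storage and $c$ the total unspent credit. Then \emph{no protocol event increases $e^cV$}, and the theorem follows from one differential inequality. The same function bounds the cost of an evolving collection under the rate condition, whereas the deployment-cost bound of~\cite[Cor.~1]{MF} concerns a fixed batch.

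Both observations have precedents. Protecting a numerical bound by tested reservations is the principle of the escrow method~\cite{ONeil}. Average dwell time was encoded by an auxiliary counter or clock in~\cite{ML,CTG}, and weighting a Lyapunov function by the exponential of such a clock is an established technique, see~\cite[Sec.~IV]{LNT} and~\cite[Sec.~4]{MYL}. Our point is that the total credit already is such a clock, although the payments have different sizes and come from different operators. The model, corrections, and protocol are those of~\cite{MF}. The matrix computation in Lemma~\ref{lem:matrix} condenses that of~\cite[Lem.~2, Thm.~1]{MF}, and we claim no novelty for it. None of the proofs below invokes a cited result.

We recall the setting (Section~\ref{sec:model}) and carry out the matrix computation (Section~\ref{sec:repair}). We then describe the protocol and prove the theorem and the cost bound (Section~\ref{sec:deploy}). An example (Section~\ref{sec:example}) and a conclusion (Section~\ref{sec:end}) follow.

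\emph{Notation.} The symbol $\preceq$ is the semidefinite order, $\|\cdot\|$ is the Euclidean or spectral norm, and $\Sym(B)=B+B^\top$. Vectors and matrices are divided into blocks $x_i$ and $B_{li}$ indexed by users. For a set $\mathcal U$ of users, $I_{\mathcal U}$ is the coordinate projector onto their states.

\section{Model, inherited certificate, and declared changes}\label{sec:model}

This section collects the hypotheses of~\cite{MF} on the plant. We begin with the nominal loop and then describe the changes that operators may make.

\subsection{Closed loop, cost, and certificate}

The opinions of $n$ users on $m$ topics form a vector $z\in\mathbb R^{nm}$ with dynamics $\dot z=Az+w$. The recommendations are $w=-Fz$, so that
\begin{equation}
\dot z=Mz,\qquad M=A-F.\label{eq:model}
\end{equation}
The particular structure of $A$ and $F$ in~\cite{MF} will not be needed. The stage cost $z^\top Qz+2z^\top Nw+w^\top Rw$ equals $z^\top Wz$, where $W=Q-\Sym(NF)+F^\top RF$. For Hurwitz $M$, the value matrix is $\Pi_F=\int_0^\infty e^{M^\top t}We^{Mt}\,dt$.

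\begin{assumption}\label{as:cost}
There is $q>0$ such that all weights in use have $Q$ and $R$ symmetric, $R\succ0$, and $Q-NR^{-1}N^\top\succeq qI$.
\end{assumption}

With $G=F-R^{-1}N^\top$, this gives
\begin{equation}
W=Q-NR^{-1}N^\top+G^\top RG\succeq qI.\label{eq:q}
\end{equation}
The nominal values of $M$ and $W$ are written $M_0$ and $W_0$.

\begin{assumption}\label{as:nominal}
Some $P_0\succ0$ and some diagonal $\Sigma_0\succ0$ satisfy $\Sym(P_0M_0)+W_0\preceq-\Sigma_0$.
\end{assumption}

\subsection{Operators and records}

The users are divided among finitely many operators. Operator $b$ describes a change in a \emph{record}, which declares a range $\Theta_b$ for a parameter $\theta_b$. An operator has at most one admitted record at a time, and data indexed by $b$ refer to that record. We write $\mathcal R$, $\mathcal J$, and $\mathcal A$ for the operators with an admitted, an installed, and an applied record. The plant depends only on the applied records.

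\begin{assumption}\label{as:changes}
For any applied set $\mathcal A$ and parameters $\theta_d\in\Theta_d$,
\begin{gather*}
M=M_0+\sum_{d\in\mathcal A}\Delta M_d(\theta_d),\\
W\preceq W_0+\sum_{d\in\mathcal A}\Delta W_d(\theta_d).
\end{gather*}
Each record has a matrix $E_b\succeq0$ that dominates $\Sym(P_0\Delta M_b(\theta_b))+\Delta W_b(\theta_b)$ throughout $\Theta_b$.
\end{assumption}

Adding Assumptions~\ref{as:nominal} and~\ref{as:changes} yields
\begin{equation}
\Sym(P_0M)+W+\Sigma_0\preceq\sum_{b\in\mathcal A}E_b.\label{eq:loss}
\end{equation}

\section{Corrections, charges, and the repaired certificate}\label{sec:repair}

The corrections of~\cite{MF} are designed to cancel the right-hand side of~\eqref{eq:loss}. We recall their definition and then bound what remains after the cancellation.

\subsection{Finite Gramians and their charges}

Take a step $h_s>0$ and integer depths $k_b\ge0$, and put $T_0=I+h_sM_0$. The correction of record $b$ is a truncated Smith series~\cite{Smith}, with residual $\mathsf T_b$:
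\begin{equation}
X_b=h_s\sum_{j=0}^{k_b-1}(T_0^j)^\top E_bT_0^j,\quad
\mathsf T_b=(T_0^{k_b})^\top E_bT_0^{k_b}.\label{eq:gram}
\end{equation}
Let $\mathcal Z_b^{(0)}$ be a set of users containing all nonzero block rows of $E_b$. Let $\mathcal Z_b^{(j+1)}$ consist of $\mathcal Z_b^{(j)}$ and all $i$ such that $(M_0)_{li}\ne0$ for some $l\in\mathcal Z_b^{(j)}$. With $\mathcal Z_b^{(-1)}=\varnothing$, put $\mathcal U_b=\mathcal Z_b^{(k_b-1)}$ and $\mathcal O_b=\mathcal Z_b^{(k_b)}$.

Every ordered pair of records, equal or not, has a diagonal \emph{charge} $\mathsf C_{db}\succeq0$ with
\begin{equation}
\Sym(X_b\Delta M_d(\theta_d))\preceq\mathsf C_{db}\quad\text{for all }\theta_d\in\Theta_d.\label{eq:charge}
\end{equation}
Operators that cannot interact have $X_b\Delta M_d=0$, and we take their mutual charges to be zero. (Reserving more for such a pair only adds a nonnegative hold, which the proof of Lemma~\ref{lem:test} allows.) A set $\mathcal S$ of records has the diagonal \emph{loads}
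\begin{align*}
L(\mathcal S)&=\sum_{b\in\mathcal S}\|\mathsf T_b\|I_{\mathcal O_b}+\sum_{b,d\in\mathcal S}\mathsf C_{db},\\
K(\mathcal S)&=\sum_{b\in\mathcal S}\|X_b\|I_{\mathcal U_b},
\end{align*}
all of whose terms are nonnegative.

\subsection{The repaired storage}

The storage in use is $V=z^\top Pz$, where $P=P_0+\sum_{b\in\mathcal J}X_b$.

\begin{lemma}\label{lem:matrix}
Under Assumptions~\ref{as:nominal} and~\ref{as:changes}, if $\mathcal A\subseteq\mathcal J$, then
\begin{gather*}
P_0\preceq P\preceq P_0+K(\mathcal J),\\
\Sym(PM)+W+\Sigma_0\preceq L(\mathcal J).
\end{gather*}
\end{lemma}
\begin{pf}
Block $l$ of $T_0x$ involves only $x_l$ and the $x_i$ with $(M_0)_{li}\ne0$, so the nonnegative form $(T_0^jx)^\top E_bT_0^jx$ involves only users in $\mathcal Z_b^{(j)}$. Hence $\mathsf T_b\preceq\|\mathsf T_b\|I_{\mathcal O_b}$ and $0\preceq X_b\preceq\|X_b\|I_{\mathcal U_b}$, which proves the first claim. Adding $h_sM_0^\top X_bM_0\succeq0$ and telescoping gives
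\[
\Sym(X_bM_0)\preceq h_s^{-1}(T_0^\top X_bT_0-X_b)=\mathsf T_b-E_b.
\]
Therefore, by~\eqref{eq:loss} and~\eqref{eq:charge},
\begin{align*}
\Sym(PM)+W+\Sigma_0&\preceq\sum_{b\in\mathcal J}\big(E_b+\Sym(X_bM)\big)\\
&\preceq\sum_{b\in\mathcal J}\Big(\mathsf T_b+\sum_{d\in\mathcal A}\mathsf C_{db}\Big),
\end{align*}
and the last sum is at most $L(\mathcal J)$.
\end{pf}

\section{Deployment, stability, and cost}\label{sec:deploy}

By Lemma~\ref{lem:matrix}, a configuration is certified whenever its loads are small. We state the protocol of~\cite{MF}, show that it keeps the loads small, and then derive the stability and cost bounds.

\subsection{Budgets, credits, and rules}

Fix $0<\epsilon\le\lambda_{\min}(\Sigma_0)$ and $\bar\gamma_P\ge\lambda_{\max}(P_0)$. A set $\mathcal S$ is \emph{within budget} if
\begin{equation}
L(\mathcal S)\preceq\Sigma_0-\epsilon I,\quad
K(\mathcal S)\preceq(\bar\gamma_P-\lambda_{\max}(P_0))I.\label{eq:budget}
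\end{equation}
These are the margin ledger and storage cap of~\cite{MF}. Being diagonal, each splits into one \emph{entry} per user. The \emph{capacity} of an entry is the corresponding block of the right-hand side, and it is nonnegative. An amount reserved on an entry is a \emph{hold}. Entries and records can be locked, and a write lock excludes all locks by others on the same resource. A registry marks two operators as \emph{dependent} if they can interact in either direction.

Operator $b$ also has a credit $c_b\in[0,\beta_b]$. Between its payments, the credit grows at rate $\varrho_b\ge0$ until it reaches $\beta_b$. Put $\mu_b=1+\|X_b\|/\lambda_{\min}(P_0)$. The rules are as follows.

(R1) \emph{Admit.} Following a fixed global order, operator $b$ takes a write lock on its record, read locks on the records of dependent operators, and write locks on the entries it may charge. It keeps them until it commits or aborts. It then confirms that its data are current and places holds for $\|\mathsf T_b\|I_{\mathcal O_b}$, $\mathsf C_{bb}$, and all $\mathsf C_{db}$, $\mathsf C_{bd}$ with $d\in\mathcal R$ on the ledger, and for $\|X_b\|I_{\mathcal U_b}$ on the cap. It commits and joins $\mathcal R$ only if these holds are acknowledged and the total on each locked entry is within capacity. Otherwise it aborts and returns them.

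(R2) \emph{Install.} An admitted operator with $c_b\ge\log\mu_b$ may, in one atomic step, pay $\log\mu_b$ and join $\mathcal J$.

(R3) \emph{Apply.} An installed operator may join $\mathcal A$, after which $\theta_b$ varies freely in $\Theta_b$.

(R4) \emph{Withdraw.} Once the change of its record has ended for good, the operator leaves $\mathcal A$ and then $\mathcal J$. Finally, under the admission locks, it retires the record from $\mathcal R$ and releases its holds, once only. Any further record starts again from (R1).

\begin{assumption}\label{as:run}
(i) Bounded intervals contain finitely many protocol events. The matrix $P$ changes only at events and is right-continuous. The matrices $M$ and $W$ are piecewise continuous and locally bounded, and $z$ is a locally absolutely continuous solution of~\eqref{eq:model}. (ii) Crashes erase no versions, stages, holds, locks, or credits. The owner of a resource checks the record version and stage before a transition, which it performs atomically and at most once. The registry omits no possible interaction, and only the holder of a lock can release it.
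\end{assumption}

\subsection{The last admission test}

Part (ii) ensures that locks and holds change only as the rules prescribe, even when messages are late, lost, or repeated. This is all that the next argument needs.

\begin{lemma}\label{lem:test}
Under Assumption~\ref{as:run}(ii), run (R1)--(R4) starting with no records. At every instant $\mathcal A\subseteq\mathcal J\subseteq\mathcal R$, and $\mathcal R$, hence also $\mathcal J$, is within budget.
\end{lemma}
\begin{pf}
The inclusions restate the order of the stages. Fix an instant, and consider only the admissions of the records then in $\mathcal R$. They have reserved every nonzero term of $L(\mathcal R)$ and $K(\mathcal R)$: two dependent admissions take conflicting locks, so the later one sees the earlier and reserves both mutual charges. None of these holds has been released, since none of these records has retired.

Now fix an entry. If none of these admissions charged it, its load is zero. Otherwise they charged it one at a time, under its write lock. The last to do so tested a total consisting of the whole present load and possibly other nonnegative holds, and the test passed.
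\end{pf}

\subsection{Stability through a weighted storage}

Define $\sigma=(q+\epsilon)/\bar\gamma_P$, $\beta_\Sigma=\sum_b\beta_b$, and $\varrho_\Sigma=\sum_b\varrho_b$. A configuration is \emph{held} if $\mathcal A$, $\mathcal J$, and all parameters are frozen. The following statement is~\cite[Thm.~2]{MF}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cost}--\ref{as:run} hold, and let (R1)--(R4) use the data~\eqref{eq:gram}--\eqref{eq:charge}, starting with no records and any credits $c_b(0)\in[0,\beta_b]$. Then each configuration reached obeys
\begin{equation}
\lambda_{\min}(P_0)I\preceq P\preceq\bar\gamma_PI,\quad
\Sym(PM)+W\preceq-\epsilon I,\label{eq:cert}
\end{equation}
and, if it is held, $M$ is Hurwitz and $\Pi_F\preceq P$. For $t\ge s\ge0$,
\begin{align}
V(t)&\le e^{\beta_\Sigma-(\sigma-\varrho_\Sigma)(t-s)}V(s),\label{eq:V}\\
\|z(t)\|^2&\le\frac{\bar\gamma_P}{\lambda_{\min}(P_0)}\,
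e^{\beta_\Sigma-(\sigma-\varrho_\Sigma)(t-s)}\|z(s)\|^2.\label{eq:z}
\end{align}
In particular, $z$ tends to zero exponentially when $\varrho_\Sigma<\sigma$.
\end{theorem}
\begin{pf}
Lemmas~\ref{lem:matrix} and~\ref{lem:test} give~\eqref{eq:cert}. With~\eqref{eq:q}, almost everywhere between events,
\begin{equation}
\dot V\le-z^\top(W+\epsilon I)z\le-\sigma V.\label{eq:flow}
\end{equation}
In a held configuration this applies from every initial state, so $M$ is Hurwitz, and integrating gives $\Pi_F\preceq P$.

Let $c=\sum_bc_b$ and $U=e^cV$. An installation divides $e^c$ by $\mu_b$, while $P+X_b\preceq\mu_bP$ because $P\succeq\lambda_{\min}(P_0)I$. No other event increases $c$ or $P$, so no event increases $U$. Between events $\dot c\le\varrho_\Sigma$, so $\dot U\le-(\sigma-\varrho_\Sigma)U$. Thus $e^{(\sigma-\varrho_\Sigma)t}U(t)$ is nonincreasing. Since $0\le c\le\beta_\Sigma$, this gives~\eqref{eq:V}, and~\eqref{eq:cert} turns it into~\eqref{eq:z}.
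\end{pf}

The proof shows that $\beta_\Sigma$ in~\eqref{eq:V}--\eqref{eq:z} can be replaced by the net decrease in credit, $c(s)-c(t)$.

\subsection{Cost for evolving admitted collections}

Theorem~\ref{thm:main} is now proved. As a by-product, keeping the middle term of~\eqref{eq:flow} bounds the cost, even if the records used over time are not jointly within budget.

\begin{corollary}\label{cor:cost}
In the setting of Theorem~\ref{thm:main}, suppose $\varrho_\Sigma<\sigma$, and let $c_{\mathrm{in}}$ be the total initial credit. Then
\[
\int_0^\infty z^\top(W+\epsilon I)z\,dt\le
\frac{\sigma\,e^{c_{\mathrm{in}}}}{\sigma-\varrho_\Sigma}\,z(0)^\top P_0z(0).
\]
\end{corollary}
\begin{pf}
Call the integrand $g$. By~\eqref{eq:flow} and $e^c\ge1$, between events
\[
\dot U\le e^c(\varrho_\Sigma V-g)\le-(1-\varrho_\Sigma/\sigma)g.
\]
The function $U$ starts at $e^{c_{\mathrm{in}}}z(0)^\top P_0z(0)$, never jumps upward, and stays nonnegative. Integration gives the claim.
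\end{pf}

\section{Two-user illustration}\label{sec:example}

One might hope to shorten the proof further by ignoring the credits and finding one Lyapunov function for all reachable configurations. The following example rules this out.

Take two users, one topic, and one operator per user, with $A=-2I$, nominal gain zero, $Q=R=I$, and $N=0$. We may use $q=\epsilon=1$, $P_0=I$, and $\Sigma_0=3I$. Operator~1 proposes $w_1=6\theta_1z_2$ with $\theta_1\in[0,1]$, so
\[
\Delta M_1=\begin{bmatrix}0&6\theta_1\\0&0\end{bmatrix},\qquad
\Delta W_1=\diag(0,36\theta_1^2).
\]
The choice $E_1=\diag(2/3,90)$ is valid, because $E_1-\Sym(\Delta M_1)-\Delta W_1$ has a positive first entry and determinant $60(1-\theta_1^2)$. With $h_s=1/2$ and $k_1=1$, we get $\mathsf T_1=0$ and $X_1=\diag(1/3,45)$, and we may take $\mathsf C_{11}=2I$. Operator~2 has the same data with the users exchanged. For $\bar\gamma_P=46$, either record alone is within budget.

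Let the operators take turns. Each admits, installs, and applies a fresh record, keeps $\theta_b=1$ for time $1/4$, and then ends the change and withdraws. Credits with $c_b(0)=\beta_b=\log46$ and $\varrho_b=2\log46$ permit this schedule, and every configuration satisfies~\eqref{eq:cert}. However, one round multiplies the state by
\[
e^{-1}\begin{bmatrix}1&0\\3/2&1\end{bmatrix}
\begin{bmatrix}1&3/2\\0&1\end{bmatrix},
\]
which has the eigenvalue $4/e>1$. Convergence therefore requires some restriction on the refill rate. The example does not show that the threshold $\sigma$, here $1/23$, is the best one.

\section{Conclusion}\label{sec:end}

Under its original assumptions, the stability theorem of~\cite{MF} follows from a telescoping sum, the last admission test on each entry, and the monotonicity of $e^{(\sigma-\varrho_\Sigma)t+c}V$. When $\varrho_\Sigma<\sigma$, the weighted storage also bounds the cost of an evolving deployment. This rate condition adds the refill rates of all operators, however far apart they are. Whether a condition on neighborhoods suffices for sparse networks is left open.

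\end{document}
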